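\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\F{\mathscr F}
\def\S{\mathcal S}
\def\Q{\mathcal Q}
\def\m{\mathfrak m}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\La{\Lambda}
\def\one{\mathbf 1}
\def\vol{\mathrm{vol}}
\def\sq{\mathrm{sq}}
\def\veps{\varepsilon}

\begin{document}

\title{A Lie rank criterion for the existence of optimal memoryless controls of Markov decision processes in analytic random environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite-horizon control of a Markov chain with dominated rates, coupled to a possibly degenerate diffusion. The action may depend only on the time and on the current reading of a sensor, while the cost may depend on the path. We show that the set of controlled laws is compact for every problem exactly when the sensor has an averaging property. For a real analytic environment and sensor, and an absolutely continuous initial law, this property is equivalent to a H\"ormander condition in each regime in which the unobserved directions count as noise. If the initial density is positive and the switching system is accessible, the same condition is necessary and sufficient for every problem to have an optimal control. For arbitrary Borel sensors, an optimal control exists after a generic continuous perturbation of the running cost.
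\end{abstract}

\section{Introduction}

Continuous-time Markov decision processes (CTMDPs) describe systems, such as queues and populations, that are steered through their jump rates; see \cite{GH}. Shao and Zhao \cite{SZ} placed such a process in a random environment. In their model a chain $(\La_t)$, for instance a queue length, modulates a diffusion $(X_t)$, for instance a price, and the cost depends on both. The action depends only on $t$ and $\La_t$. The controller thus has neither the full state nor a memory, and the usual optimality equation is not available. They adapted the compactification method of \cite{HL,HS} and obtained an optimal policy among those with a prescribed modulus of continuity in time.

The delicate point of that method is that the limit of a minimizing sequence must still use only the permitted information. The verification in \cite{SZ} relies on the observed variable being discrete. As noted in \cite[Remark 3.2]{SZ}, one would also like decisions to use the environment, but a real-valued observation behaves differently. If the reading stays constant for a while, a rapidly oscillating function of it acts as a coin that the controller can consult repeatedly. The limit of such policies remembers the coin and is no longer admissible. In Example \ref{ex} this destroys existence for a five-state chain whose controller sees the price. We therefore ask for which observations the method works, and for which observations an optimal policy always exists.

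To be specific, let
\begin{equation}\label{sde}
\d X_t=b(X_t,\La_t)\d t+\sigma(X_t,\La_t)\d B_t,\qquad Y_t=h(X_t,\La_t),
\end{equation}
where $\sigma$ may be degenerate or zero and $h$ is the sensor. The rates of $(\La_t)$ are controlled by a randomized action $\mu_t=F(t,Y_t)$. The action may also push $(X_t)$ in the directions of the noise. The criteria include
\begin{equation}\label{markovcost}
\E\Big[\int_0^T f(t,X_t,\La_t,\mu_t)\d t+g(X_T,\La_T)\Big]
\end{equation}
as well as costs that depend on the path. For analytic $b,\sigma,h$ the answer is the condition
\[
\mathrm{Lie}\big(\partial_t+\text{drift},\ \text{noise directions},\ \text{directions invisible to }h\big)=\R^{1+d}
\]
at some point, in each regime. If $X_0$ has a density, this condition is equivalent to the compactness required by the method. If the density is positive and the switching system is accessible, it is also equivalent to the existence of an optimal policy for all rates and costs (Theorem \ref{main}). For linear models it is a Kalman rank test. Existence can thus hold with no Brownian noise at all, and it can be lost by giving the controller a better sensor. For a deterministic initial state we also characterize compactness (Theorem \ref{const}), but we do not claim that it is then necessary for existence.

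Control based on the current value of part of the state goes back to Fleming \cite{Fl}, who treated uniformly nondegenerate diffusions; see also \cite{Ch,EK}. Weak compactness of Girsanov densities was used by Bene\v s \cite{Be}, and the weak-$*$ topology on feedback laws by Borkar \cite{Bo89}. We refer to \cite{Bo05} for a survey and to \cite{PR} for recent work on state feedback for regime-switching diffusions. For teams in discrete time, sets of strategic measures need not be closed \cite{YS}, and existence holds when the observations are jointly dominated by a product measure \cite{Yu}. The continuous-time form of that hypothesis is the easy case of our criterion (Remark \ref{easy}). We know of no earlier necessary and sufficient condition for the existence of optimal memoryless controls of degenerate systems.

Our sufficiency proof rests on an averaging lemma in the spirit of \cite{GLPS}. It borrows from the theory of Radon transforms \cite{CNSW} the idea of iterating a singular operator until its kernel has a density. For necessity we construct a cost that rewards the controller for keeping a sign while the regime is unchanged, and penalizes any correlation that survives an excursion to another regime.

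Section 2 treats Lipschitz environments and Borel sensors. It identifies compactness with an averaging property and proves existence for generic costs. Section 3 treats analytic environments and contains the main results.

\section{Optimal memoryless control for general sensors}

\subsection{Formulation and assumptions}

Fix $T>0$, a countable set $\S$ of regimes, $\theta_0\in\S$, and a probability measure $\nu$ on $\R^d$. Fix reference rates with $\bar q(\theta,\gamma)>0$ for $\gamma\ne\theta$, $\bar q(\theta,\theta)=0$ and $\sup_\theta\sum_\gamma\bar q(\theta,\gamma)<\infty$. Let $(\Omega,\F,\p)$ carry three independent objects: $X_0$ with law $\nu$, a $k$-dimensional Brownian motion $B$, and a chain $\La$ with rates $\bar q$ and $\La_0=\theta_0$. Let $(\F_t)$ be their augmented filtration, with $\F=\F_T$, and define $X,Y$ by \eqref{sde}. We always assume:
\begin{itemize}
\item[(H1)] $b:\R^d\times\S\to\R^d$ and $\sigma:\R^d\times\S\to\R^{d\times k}$ are Lipschitz and of linear growth in $x$, uniformly in $\theta$. The sensor $h:\R^d\times\S\to\R^m$ is Borel.
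\end{itemize}
A \emph{problem} in this environment is a collection $(U,q,a,f,g)$ satisfying:
\begin{itemize}
\item[(H2)] $U$ is a compact metric space. The rates $q(t,x,\theta,\gamma;u)$ and the vector $a(t,x,\theta;u)\in\R^k$ are Borel and continuous in $u$. For some $M<\infty$, $0\le q\le M\bar q(\theta,\gamma)$ and $|a|\le M$.
\item[(H3)] $f:[0,T]\times\Omega\times U\to\R$ and $g:\Omega\to\R$ are measurable and bounded below, and $f$ is lower semicontinuous in $u$.
\end{itemize}
With a suitable $\bar q$, the domination in (H2) covers all bounded rates on a finite state space and all bounded birth and death rates. Functions on $U$ are extended to the set $\mathscr P(U)$ of probability measures by integration.

A \emph{policy} is a Borel map $F:[0,T]\times\R^m\to\mathscr P(U)$, and we write $\mu_t=F(t,Y_t)$. When $U=\{-1,1\}$ we identify $F$ with its mean $v(t,y)\in[-1,1]$.

The controlled law is defined by a change of measure. List as one family $(M^l)$ the components of $B$ and, for each $\gamma\in\S$, the compensated number of jumps into $\gamma$. These martingales are orthogonal, and $\d\langle M^l\rangle_t=\lambda^l_t\d t$ with $\sum_l\lambda^l_t$ bounded. Let $r^l_t(u)$ be the corresponding component of $a(t,X_t,\La_{t-};u)$, or
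\[
q(t,X_t,\La_{t-},\gamma;u)/\bar q(\La_{t-},\gamma)-1
\]
(zero if $\gamma=\La_{t-}$). Let $L^F$ be the unique solution of
\begin{equation}\label{L}
L_t=1+\sum_l\int_0^tL_{s-}\,r^l_s(\mu_s)\,\d M^l_s,
\end{equation}
where $\mu_s$ is computed with $\La_{s-}$ in place of $\La_s$. It is a nonnegative martingale, and It\^o's formula and Gronwall's inequality give
\begin{equation}\label{L4}
\sup_F\E\big[(L_T^F)^4\big]<\infty .
\end{equation}
Under $\p^F=L^F_T\p$ the chain has rates $q(t,X_t,\La_t,\gamma;\mu_t)$ and $X$ has drift $b+\sigma a$. A policy is \emph{optimal} if it minimizes
\[
J(F)=\E^F\Big[\int_0^Tf(t,\omega,\mu_t)\d t+g\Big].
\]

Let $R^F$ be the law under $\p^F$ of $(X,\La,\d t\,\mu_t(\d u))$. The three components carry the uniform, Skorokhod and weak topologies, and laws carry the topology of weak convergence. The compactification method requires the set $\mathcal R=\{R^F: F\text{ a policy}\}$ to be compact.

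Let $\m$ be the image of $\d t\otimes\p$ under $(t,\omega)\mapsto(t,Y_t)$. We write $F_n\rightharpoonup F$ if $\varphi(F_n)\to\varphi(F)$ weak-$*$ in $L^\infty(\m)$ for every $\varphi\in C(U)$. By compactness of Young measures, every sequence of policies has a subsequence converging in this sense.

\begin{defn}
$Y$ is \emph{averaging} if $\int_0^Tv_n(t,Y_t)\d t\to0$ in $\p$-probability for every uniformly bounded sequence of Borel functions $v_n$ that tends to $0$ weak-$*$ in $L^\infty(\m)$.
\end{defn}

\begin{rem}\label{easy}
Suppose that for a.e.\ $(s,t)$ the law of $(Y_s,Y_t)$ is absolutely continuous with respect to the product of its marginals. Then $\E(\int v_n\d t)^2$ is the integral of $v_n\otimes v_n$ against a fixed element of $L^1(\m\otimes\m)$, so $Y$ is averaging. This covers the observation $Y=\La$ of \cite{SZ}, and every sensor when $(X,\La)$ has transition densities. Section 3 makes no such assumption.
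\end{rem}

\subsection{Existence of optimal control}

\begin{thm}\label{compact}
Assume {\rm(H1)}. The set $\mathcal R$ is compact for every $(U,q,a)$ satisfying {\rm(H2)} if and only if $Y$ is averaging. In that case every problem has an optimal policy.
\end{thm}

Without averaging, existence still holds for most costs.

\begin{thm}\label{generic}
Assume {\rm(H1)--(H3)}. For $c\in C_b([0,T]\times\R^m\times U)$ put
\[
J_c(F)=J(F)+\E^F\int_0^Tc(t,Y_t,\mu_t)\d t .
\]
The set of $c$ for which $J_c$ has a minimizer contains a dense $G_\delta$ set for the uniform norm.
\end{thm}

Both theorems use the following lemma. We write $\mu^n_t=F_n(t,Y_t)$ and $L^n=L^{F_n}$.

\begin{lem}\label{limit}
Let $F_n,F$ be policies such that
\begin{equation}\label{hyp}
\E\Big[L^n_T\Big|\int_I\big(\varphi(\mu^n_t)-\varphi(\mu_t)\big)\d t\Big|\Big]\to0
\end{equation}
for all intervals $I\subset[0,T]$ and all $\varphi$ in a dense subset of $C(U)$. Then $L^n_T\to L^F_T$ weakly in $L^2(\p)$, and $J(F)\le\liminf_nJ(F_n)$.
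\end{lem}

\begin{proof}
For $\phi\in L^2(\d t\otimes\p;C(U))$ put $\Delta_n(\phi)=\int_0^T(\phi_t(\mu^n_t)-\phi_t(\mu_t))\d t$. By \eqref{L4}, $\E[L^n_T|\Delta_n(\phi)|]\le C\|\phi\|$. The functions $\one_I(t)\zeta(\omega)\varphi(u)$ with $\zeta$ bounded span a dense subspace. Hence \eqref{hyp} gives
\begin{equation}\label{Delta}
\E\big[L^n_T|\Delta_n(\phi)|\big]\to0\qquad\text{for every }\phi .
\end{equation}

Let $\tilde L_T$ be the weak limit of a subsequence of $L^n_T$, and put $\tilde L_t=\E[\tilde L_T|\F_t]$. For a bounded predictable real process $\phi$, the martingale property and \eqref{Delta} give, along this subsequence,
\begin{align*}
\E\int_0^T\phi_t\lambda^l_tL^n_t\,r^l_t(\mu^n_t)\d t
&=\E\Big[L^n_T\int_0^T\phi_t\lambda^l_t\,r^l_t(\mu^n_t)\d t\Big]\\
&\to\E\int_0^T\phi_t\lambda^l_t\tilde L_t\,r^l_t(\mu_t)\d t .
\end{align*}
The integrands of \eqref{L} are bounded in the Hilbert space of predictable families with squared norm $\E\int\sum_l|\phi^l_t|^2\lambda^l_t\d t$. They therefore converge weakly in it to $(\tilde L_{t-}r^l_t(\mu_t))_l$. Stochastic integration is a linear isometry on this space, so $\tilde L$ solves \eqref{L}. Thus $\tilde L=L^F$, and the whole sequence converges.

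If $f,g$ are bounded and $f$ is continuous in $u$, this and \eqref{Delta} give $J(F_n)\to J(F)$. In general, $f$ and $g$ are the increasing limits of
\[
j\wedge\inf_{u'\in U}\{f(t,\omega,u')+j\,\mathrm{dist}(u,u')\}\quad\text{and}\quad j\wedge g ,
\]
where the first function is measurable for the completion of $\d t\otimes\p$ by the projection theorem. Monotone convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compact}]
\textbf{Step 1}. Let $Y$ be averaging and $F_n\rightharpoonup F$. The definition, applied to $v_n=\one_I(t)(\varphi(F_n)-\varphi(F))$, shows that the integral in \eqref{hyp} tends to $0$ in $L^2(\p)$. So Lemma \ref{limit} applies, and $\d t\,\mu^n_t\to\d t\,\mu_t$ in $\p$-probability. For bounded continuous $\Phi$ it follows that
\[
\E[L^n_T\Phi(X,\La,\d t\,\mu^n_t)]\to\E[L^F_T\Phi(X,\La,\d t\,\mu_t)],
\]
since in $L^2(\p)$ the first factor converges weakly and the second strongly. Hence $\mathcal R$ is compact. If $(F_n)$ is a minimizing sequence, $F$ is optimal.

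\textbf{Step 2}. Conversely, let $\mathcal R$ be compact for $U=\{-1,1\}$, $q=\bar q$, $a=0$. Let $|v_n|\le1$ and $v_n\to0$ weak-$*$. Every subsequence has a further subsequence along which $R^{v_n}\to R^v$ for some policy $v$. For bounded continuous $\Phi$,
\[
\E\Big[\Phi(X,\La)\int_0^Tv(t,Y_t)\d t\Big]=\lim_n\E\Big[\Phi(X,\La)\int_0^Tv_n(t,Y_t)\d t\Big]=0 .
\]
Since $\int v(t,Y_t)\d t$ is a function of $(X,\La)$, it vanishes a.s. The convergence $R^{v_n}\to R^v$ then gives $\E(\int v_n(t,Y_t)\d t)^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
We use a perturbation argument in the manner of Ekeland and Lebourg \cite{EL}. We may assume $\inf J<\infty$. Let $\ell^F$ be the density with respect to $\m$ of the image of $\d t\otimes\p^F$ under $(t,Y_t)$. By \eqref{L4} and Jensen's inequality these densities are bounded in $L^4(\m)$.

\textbf{Step 1}. Fix $\varphi\in C(U)$ and put $x_F=\ell^F\varphi(F)\in L^2(\m)$. Let $O(\varphi,\veps)$ be the set of $c$ such that, for some $\delta>0$, the vectors $x_F$ of the $\delta$-minimizers of $J_c$ form a set of diameter less than $\veps$. It is open, because $|J_c-J_{c'}|\le T\|c-c'\|_\infty$ wherever $J$ is finite. We show that it is dense.

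Fix $c$ and $\kappa>0$. Let $\rho$ be the limit, as $\delta\downarrow0$, of the supremum of $\|x_F\|$ over the $\delta$-minimizers of $J_c$. Fix $\delta$ for which this supremum is at most $\rho+\kappa$. By the $L^4$ bound there is $C_\kappa$ such that every $x_F$ lies within $\kappa$ of a continuous function bounded by $C_\kappa$. For $\eta>0$ choose an $\eta\kappa$-minimizer $F$ of $J_c$ with $\|x_F\|\ge\rho-\kappa$, and such a function $w$ near $x_F$. Put $c'=c-\eta\, w(t,y)\varphi(u)$, so that $J_{c'}(F')=J_c(F')-\eta\langle w,x_{F'}\rangle$.

Let $F'$ be an $\eta\kappa$-minimizer of $J_{c'}$. Comparison with $F$ gives $\langle w,x_{F'}-x_F\rangle\ge-2\kappa$. For small $\eta$, $F'$ is a $\delta$-minimizer of $J_c$, so $\|x_{F'}\|\le\|x_F\|+2\kappa$. Therefore
\[
\|x_{F'}-x_F\|^2=\|x_{F'}\|^2-\|x_F\|^2-2\langle x_F,x_{F'}-x_F\rangle\le C\kappa
\]
with $C$ independent of $\kappa$. Taking first $\kappa$ and then $\eta$ small proves density.

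\textbf{Step 2}. Intersect the sets $O(\varphi,1/j)$ over $j\ge1$ and over a countable dense set of $\varphi$ containing $1$. By Baire's theorem this is a dense $G_\delta$ set. For $c$ in it, take a minimizing sequence with $F_n\rightharpoonup F$. Both $\ell^{F_n}$ and $\ell^{F_n}\varphi(F_n)$ are Cauchy in $L^2(\m)$. If the first tends to $\ell$, the second tends to $\ell\varphi(F)$. Hence $\ell^{F_n}(\varphi(F_n)-\varphi(F))\to0$ in $L^1(\m)$. This implies \eqref{hyp}, so $F$ minimizes $J_c$.
\end{proof}

Existence can fail even for costs of the form \eqref{markovcost}. We shall use the square wave $\sq(y)=(-1)^{\lfloor y\rfloor}$ and the quadratic form
\begin{equation}\label{Q}
\Q(w)=\iint_{0<s<t<T}\e^{-(t-s)}w_sw_t\,\d s\,\d t=\frac12\bar w_T^2+\int_0^T\bar w_t^2\d t,
\end{equation}
where $\bar w'=w-\bar w$ and $\bar w_0=0$. Thus $\Q(w)>0$ unless $w=0$ a.e., and $\Q(w_n)\to0$ if $w_n\to0$ weakly in $L^2[0,T]$.

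\begin{exa}\label{ex}
Let $\S=\{0\}\cup\{(i,s):i\in\{1,2\},\,s=\pm1\}$ and $U=\{-1,1\}$. The chain starts at $0$ and jumps from there to each other state at rate $1/4$. The only other jumps are $(i,s)\to(i,-s)$, at rate $(1-su)/2$. Let $d=1$, $\sigma=0$, $X_0=0$ and $Y=X$. Let $b$ equal $1$ at state $0$, $0$ at $(1,s)$, and $-1$ at $(2,s)$. The running cost is $0$ at state $0$ and $(-1)^isu$ at $(i,s)$, and $g=0$.

Condition on the first jump time $\tau<T$ and on the branch $i$. After $\tau$ we have $X_t=\tau$ on branch $1$ and $X_t=2\tau-t$ on branch $2$. Put $w_t=\one_{\{t>\tau\}}v(t,X_t)$. The conditional mean of the sign $s$ at time $t$ is $\bar w_t$, so the conditional cost is $(-1)^i\Q(w)$. Hence
\[
J(v)\ge-\frac12\int_0^T\e^{-\tau}\Q(\one_{[\tau,T]})\,\d\tau .
\]
The policies $v_n(t,y)=\sq(ny)$ approach this bound. Equality would force $|v|=1$ a.e.\ on $\{0<y<t\}$ by branch $1$, and $v=0$ a.e.\ on $\{|y|<t\}$ by branch $2$. So no optimal policy exists.
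\end{exa}

\section{Optimal memoryless control in an analytic environment}

\subsection{Assumptions and main results}

In this section we also assume:
\begin{itemize}
\item[(H4)] For each $\theta$, the maps $b(\cdot,\theta)$, $\sigma(\cdot,\theta)$, $h(\cdot,\theta)$ are real analytic, and the first two have bounded second derivatives.
\end{itemize}
The regime may be observed or hidden, since one coordinate of $h$ can encode it.

Put $Z_t=(t,X_t)$ and $\pi_\theta(t,x)=(t,h(x,\theta))$. In regime $\theta$ the generator of $Z$ is $V^\theta_0+\frac12\sum_{l=1}^k(V^\theta_l)^2$, where
\[
V^\theta_l=\sum_p\sigma_{pl}(\cdot,\theta)\partial_p,\qquad
V^\theta_0=\partial_t+\sum_p\Big(b_p(\cdot,\theta)-\frac12\sum_{l=1}^kV^\theta_l\sigma_{pl}(\cdot,\theta)\Big)\partial_p .
\]
An analytic vector field $W$ on $\R^{1+d}$ is \emph{hidden} in regime $\theta$ if $\d\pi_\theta(W)=0$. By Cramer's rule, the hidden fields span $\ker\d\pi_\theta$ wherever $\pi_\theta$ has its maximal rank. Let $\mathfrak g_\theta$ be the Lie algebra generated by $V^\theta_0,\dots,V^\theta_k$ and the hidden fields. We consider two conditions.
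\begin{itemize}
\item[(R)] For every $\theta$, $\mathfrak g_\theta$ spans $\R^{1+d}$ at some point.
\item[(A)] The Lie algebra generated by all the fields $V^\theta_l$, $\theta\in\S$, $0\le l\le k$, spans $\R^{1+d}$ at some point.
\end{itemize}
By analyticity, spanning at one point implies spanning almost everywhere. The accessibility condition (A) does not involve the sensor. For $\sigma=0$ it is the strong bracket condition of \cite{BH,BLMZ}.

\begin{defn}
$Y$ has a \emph{visible constant} if there are a Borel function $\xi(t,y)$, an interval $I$ of positive length, an event $A$ with $\p(A)>0$ and a real random variable $\zeta$ such that $\xi(t,Y_t)=\zeta$ on $I\times A$, and $\p(A\cap\{\zeta=c\})=0$ for every $c$.
\end{defn}

\begin{thm}\label{const}
Assume {\rm(H1)} and {\rm(H4)}, and let $\nu$ be a point mass or absolutely continuous. Then $Y$ is averaging if and only if it has no visible constant.
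\end{thm}

\begin{thm}\label{main}
Assume {\rm(H1)} and {\rm(H4)}, and let $\nu$ be absolutely continuous. The following are equivalent:
\begin{itemize}
\item[\rm(i)] condition {\rm(R)} holds;
\item[\rm(ii)] $Y$ is averaging;
\item[\rm(iii)] $\mathcal R$ is compact for every $(U,q,a)$ satisfying {\rm(H2)}.
\end{itemize}
They imply
\begin{itemize}
\item[\rm(iv)] every problem satisfying {\rm(H2)} and {\rm(H3)} has an optimal policy.
\end{itemize}
If $\nu$ has an a.e.\ positive density and {\rm(A)} holds, all four statements are equivalent. More precisely, when {\rm(R)} then fails, there is a problem without an optimal policy that has two actions, $a=0$, rates independent of $x$, a constant $g$ and a bounded adapted $f$.
\end{thm}

\begin{exa}
Let $b=A_\theta x+b_\theta$, $\sigma=\sigma_\theta$ and $h=C_\theta x+c_\theta$. Then (R) reads
\[
\sum_{n=0}^{d-1}A_\theta^n\big(\operatorname{Im}\sigma_\theta+\ker C_\theta\big)=\R^d\qquad\text{for every }\theta .
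\]
Take $\dot X^1=X^2$, $\dot X^2=\La\in\{-1,1\}$, with a positive initial density. Then (A) holds. If the controller sees the position $X^1$, every problem has an optimal policy. If it sees the velocity $X^2$, or both coordinates, some problem has none. This is so whether or not it also sees $\La$.

The initial law matters. If $X_0=0$ and $\La_0=1$, then between the first two jumps $t-(t^2/2-X^1_t)^{1/2}$ equals the first jump time. So the position then has a visible constant.
\end{exa}

\subsection{The averaging property}

We use four classical results.
\begin{itemize}
\item[(F1)] An SDE whose coefficients have bounded first and second derivatives generates a flow of $C^1$ diffeomorphisms \cite[Section 4.6]{Kun}.
\item[(F2)] An operator $\sum_lW_l^2+W_0+c$ with smooth real coefficients is hypoelliptic if its fields generate a Lie algebra of full rank everywhere \cite{Ho}.
\item[(F3)] If a family of smooth fields on an $n$-dimensional manifold has full Lie rank near $z$, it has members $W_1,\dots,W_n$ such that $s\mapsto\e^{s_nW_n}\cdots\e^{s_1W_1}z$ has rank $n$ at points arbitrarily near $0$ \cite{Kr}.
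\item[(F4)] Each orbit of a Lie algebra of analytic fields is an immersed submanifold whose tangent spaces are spanned by the algebra \cite{Na}.
\end{itemize}
Given $\La$, (F1) shows that $X_t$ is the image of $X_0$ under an independent random diffeomorphism. So for an event $C\in\sigma(\La)$ with $\p(C)>0$, the measure $\p(C,X_t\in\cdot)$ has a density if $\nu$ does, and an a.e.\ positive density if $\nu$ does.

In the next two lemmas we fix $\theta$ and omit it from the notation. Submanifolds are embedded and analytic, and $\vol$ denotes their volume. Let $\mathfrak v$ be the Lie algebra generated by $V_0,\dots,V_k$. The \emph{frozen diffusion} is $Z$ with the regime kept equal to $\theta$. Let $G_O(z,\cdot)$ be its expected occupation measure from $z$ before it leaves $O$, and put $G=G_{\R^{1+d}}$.

By pathwise uniqueness, a frozen diffusion started on a submanifold tangent to the $V_l$ moves on it until it reaches the boundary of any given relatively compact open piece $P$. If $\mathfrak v$ spans the tangent spaces of $P$, then
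\begin{equation}\label{green}
G_P(z,\cdot)\ll\vol_P,\qquad z\in P .
\end{equation}
Indeed, this measure solves the homogeneous adjoint equation on $P\setminus\{z\}$, so it is smooth there by (F2). It has no atom at $z$ because the time coordinate increases.

Let $N$ be a submanifold tangent to the $V_l$, and let $\pi=\pi_\theta|_N$. A point of $N$ is \emph{regular} if three ranks are constant near it: those of $\pi$, of $\mathfrak v$, and of the Lie algebra $\mathfrak g$ generated by $\mathfrak v$ and the local analytic sections of $\ker\d\pi$. Regular points form an open set of full volume, because locally each rank is maximal off the zeros of a nonzero analytic function. A regular point is \emph{full} if $\mathfrak g$ spans the tangent space of $N$ there.

\begin{lem}\label{local}
Every regular point has a relatively compact open neighbourhood $D$ in $N$, called a cell, with the following property.
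\begin{itemize}
\item[\rm(a)] If the point is not full, there is an analytic function $\xi$ on $D$ such that $\d\xi\neq0$ everywhere, $V_l\xi=0$ for $0\le l\le k$, and $\xi=\tilde\xi\circ\pi$ for a Borel function $\tilde\xi$.
\item[\rm(b)] If the point is full, let $w_n=v_n\circ\pi$ be uniformly bounded Borel functions tending to $0$ weak-$*$ in $L^\infty(D)$. Then $\int w_n(z)w_n(z')\Gamma(\d z,\d z')\to0$ for every finite measure $\Gamma\ll\vol_D(\d z)G_D(z,\d z')$.
\end{itemize}
\end{lem}

\begin{proof}
Near the point there are two analytic charts. In the first, given by the constant rank theorem, the fibres of $\pi$ are coordinate slices. In the second, with coordinates $(p,\eta)$ given by Frobenius' theorem, the leaves of $\mathfrak v$ are the slices $\{\eta=\text{const}\}$.

(a) Frobenius' theorem gives $\xi$ with $\d\xi\ne0$ that is annihilated by $\mathfrak g$. On a small box $D$ of the first chart the fibres of $\pi$ are connected, so $\xi$ factors through $\pi$.

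(b) Let $r=\dim N$, and let $\Phi^1_s,\Phi^2_s$ be the translations along the slices of the two charts. Choose $\veps>0$ such that, for all $z$ near the given point, the alternating composition
\[
\Psi_z(s_0,\dots,s_{2r})=\Phi^1_{s_{2r}}\Phi^2_{s_{2r-1}}\cdots\Phi^2_{s_1}\Phi^1_{s_0}z
\]
is defined on the cube $\{|s_j|_\infty<\veps\text{ for all }j\}$ and visits only full points. The fields generating these translations have full Lie rank. By (F3), $\Psi_z$ is a submersion somewhere on the cube, and by analyticity almost everywhere. So the image of Lebesgue measure under $\Psi_z$ is absolutely continuous.

Let $D$ be a small box of the second chart, of diameter less than $\veps$ in both charts, equipped with the measure $\d p\,\d\eta$. Let $E_1$ and $E_2$ be the conditional expectations on $D$ given $\pi$ and $\eta$. They are given by kernels, and $E_i(z,\cdot)$ is absolutely continuous with respect to the image of Lebesgue measure on $\{|s|_\infty<\veps\}$ under $s\mapsto\Phi^i_sz$. Hence the kernel $(E_1E_2)^rE_1(z,\cdot)$ has a density for every $z\in D$.

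Let $\psi$ be Borel with $|\psi|\le1$, acting by multiplication. The operator $S=E_1\psi E_2\psi E_1$ is self-adjoint and nonnegative on $L^2(D)$. The kernel of $S^r$ is dominated by that of $(E_1E_2)^rE_1$, so $S^rw_n\to0$ pointwise and boundedly. Since $E_1w_n=w_n$, H\"older's inequality for the spectral measure gives
\[
\|E_2(\psi w_n)\|^2=\langle Sw_n,w_n\rangle\le\langle S^rw_n,w_n\rangle^{1/r}\|w_n\|^{2-2/r}\to0 .
\]
Consequently
\[
\int w_n(p,\eta)\,w_n(p',\eta)\,\phi(p,p',\eta)\,\d p\,\d p'\,\d\eta\to0
\]
for products $\phi=\psi(p,\eta)\psi'(p',\eta)$ of bounded functions, and by density for all integrable $\phi$. By \eqref{green}, applied to each slice $\{\eta=\text{const}\}$, the measure $\Gamma$ has this form.
\end{proof}

Let $\rho_\theta(\cdot)=\E\int_0^T\one\{\La_t=\theta,\,Z_t\in\cdot\}\d t$.

\begin{lem}\label{strata}
If $\nu$ is a point mass or absolutely continuous, there are countably many submanifolds $N$, tangent to $V^\theta_0,\dots,V^\theta_k$, such that $\rho_\theta\ll\sum_N\vol_N$.
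\end{lem}

\begin{proof}
If $\nu$ has a density, take $N=\R^{1+d}$. Let $\nu=\delta_x$. The part of $\rho_\theta$ coming from a sequence of regimes $\theta_0,\dots,\theta_n=\theta$ is absolutely continuous with respect to $\delta_{(0,x)}G^{\theta_0}\cdots G^{\theta_n}$. By induction it suffices to prove the assertion for the measure $\vol_NG$, where $N$ is any submanifold, possibly a point. After splitting $N$ and discarding a null set, we may assume that $\mathfrak v$ has constant rank $r$ on $N$.

\textbf{Step 1}. The rank of $\mathfrak v$ is a.s.\ constant along the frozen diffusion. Indeed, the ring of analytic germs is Noetherian. So each point has a neighbourhood on which finitely many fields $W_i\in\mathfrak v$, including the $V_l$, satisfy $[V_l,W_i]=\sum_jc_{lij}W_j$ with analytic $c_{lij}$. They span $\mathfrak v$ on that neighbourhood. Let $\mathcal J_t$ be the Jacobian matrix of the flow and put $B^0_t=t$. While $Z$ stays in the neighbourhood, the vectors $\hat W_i=\mathcal J_t^{-1}W_i(Z_t)$ satisfy
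\[
\d\hat W_i=\sum_{l,j}c_{lij}(Z_t)\hat W_j\circ\d B^l_t .
\]
This linear system has an invertible fundamental matrix, so the span of the $\hat W_i$ does not change. A countable cover gives the claim.

\textbf{Step 2}. At a point of rank $r$ choose independent $W_1,\dots,W_r\in\mathfrak v$, and put $\Psi(z,s)=\e^{s_rW_r}\cdots\e^{s_1W_1}z$. There are an open cube $Q$ around $0$ and an open neighbourhood $O$ of the point such that, for $z\in O$, the map $\Psi(z,\cdot)$ embeds $\bar Q$ and sends $\partial Q$ outside $O$. If $z\in O$ has rank $r$, then $\Psi(z,Q)$ is open in the orbit of $z$ by (F4). So \eqref{green} gives
\[
\vol_NG_O\ll\Psi_*(\vol_{N\cap O}\otimes\mathrm{Leb}_Q).
\]
Off a closed null set, $\Psi$ has locally constant rank on $(N\cap O)\times Q$, so it is locally a submersion onto a submanifold. This submanifold consists of points of rank $r$. Its tangent spaces contain the range of $\partial_s\Psi$, hence the $V_l$. Thus $\vol_NG_O$ has the asserted form, and by iteration so does every $\vol_NG_{O_1}\cdots G_{O_n}$.

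\textbf{Step 3}. Countably many such sets $O$ cover the points of rank $r$. By Step 1 and compactness, for a.e.\ path from $N$ and each elapsed time $t>0$ there are sets $O_1,\dots,O_n$ and times $0=s_0<\dots<s_n=t$ such that the path lies in $O_j$ during $[s_{j-1},s_j]$. The admissible $(s_1,\dots,s_{n-1})$ form an open set. By the Markov property, a set that is null for all the measures $\vol_NG_{O_1}\cdots G_{O_n}$ is therefore null for $\vol_NG$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{const}]
\textbf{Step 1}. Suppose $Y$ has a visible constant, and let $\varrho$ be the image of $\m$ under $\xi$. Using Rademacher functions of the diffuse part of $\varrho$, choose $\varphi_n:\R\to\{-1,0,1\}$ that vanish exactly at the atoms of $\varrho$ and tend to $0$ weak-$*$ in $L^\infty(\varrho)$. Then $v_n=\one_I(t)\varphi_n(\xi)$ tends to $0$ weak-$*$ in $L^\infty(\m)$, while $|\int v_n(t,Y_t)\d t|=|I|$ a.s.\ on $A$. So $Y$ is not averaging.

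\textbf{Step 2}. By Lemmas \ref{local} and \ref{strata}, each regime $\theta$ has countably many cells $D$ with $\rho_\theta\ll\sum_D\vol_D$. Choose Borel functions $0\le\chi_D\le\one_D$ such that $\sum_D\chi_D=1$ $\rho_\theta$-a.e.\ and $\chi_D\rho_\theta\ll\vol_D$. Discard the cells with $\chi_D\rho_\theta=0$. For a cell $D$ of regime $\theta$ and a closed interval $I$, put
\[
A_{D,I}=\{\La_t=\theta,\ Z_t\in D\text{ for all }t\in I\},\qquad
\phi^{D,I}_t=\one_{A_{D,I}}\one_I(t)\chi_D(Z_t).
\]
By tangency and the Markov property, for a.e.\ $(t,\omega)$ with $\La_t=\theta$ and $Z_t\in D$, the same holds on a right neighbourhood of $t$. For fixed $\omega$, all but countably many such $t$ have a two-sided neighbourhood with this property. Summing over the intervals of finer and finer dyadic partitions of $[0,T]$, we obtain
\begin{equation}\label{cover}
\sum_I\phi^{D,I}_t\to\one\{\La_t=\theta\}\chi_D(Z_t)\quad\text{in }L^1(\d t\otimes\p).
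\end{equation}

\textbf{Step 3}. Suppose some cell $D$ is not full, and take $\xi$ from Lemma \ref{local}(a). By \eqref{cover} there is $I$ such that $A=\{\int\phi^{D,I}_t\d t>0\}$ has positive probability. By It\^o's formula, $\tilde\xi(t,Y_t)=\xi(Z_t)$ is a.s.\ equal on $I\times A$ to a random variable $\zeta$. Level sets of $\xi$ are $\vol_D$-null, so
\[
\E\Big[\one_{\{\zeta=c\}}\int_0^T\phi^{D,I}_t\d t\Big]\le(\chi_D\rho_\theta)(\xi=c)=0 .
\]
Thus $Y$ has a visible constant.

\textbf{Step 4}. Suppose instead that all cells are full. Let $v_n$ be uniformly bounded and tend to $0$ weak-$*$ in $L^\infty(\m)$, with $v_n=0$ for $t\notin[0,T]$. Fix $D$ and $I$. Set $v_n=0$ on an $\m$-null set carrying the part of $(\pi_\theta)_*\vol_D$ that is singular to $\m$. This does not change $v_n(t,Y_t)$ a.e., and it makes $w_n=v_n\circ\pi_\theta$ tend to $0$ weak-$*$ in $L^\infty(D)$. By the Markov property,
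\[
\E\Big(\int_0^T\phi^{D,I}_tv_n(t,Y_t)\d t\Big)^2=\int w_n(z)w_n(z')\,\Gamma(\d z,\d z')
\]
for a finite measure $\Gamma\le2(\chi_D\rho_\theta)(\d z)G_D(z,\d z')$. This tends to $0$ by Lemma \ref{local}(b). The processes $\phi$ with $\E|\int\phi_tv_n(t,Y_t)\d t|\to0$ form a closed subspace of $L^1(\d t\otimes\p)$. By \eqref{cover}, summed over all cells and regimes, it contains $\phi=1$. So $Y$ is averaging.
\end{proof}

\subsection{Necessity of the rank condition}

\begin{proof}[Proof of Theorem \ref{main}]
As $\nu$ has a density, the preceding proof applies with $N=\R^{1+d}$. The regular points of regime $\theta$ are all full if $\mathfrak g_\theta$ spans somewhere, and none is full otherwise. Since $\rho_\theta\ne0$ for every $\theta$, that proof shows that (i) and (ii) are equivalent. By Theorem \ref{compact}, (ii) is equivalent to (iii) and implies (iv).

Now let $\nu$ have an a.e.\ positive density, let (A) hold, and let (R) fail in regime $i$. We construct a problem with $J>0$ for every policy and $\inf J=0$.

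\textbf{Step 1}. \emph{A quantity that is conserved in regime $i$ but not in another.} Take an open set $D\subset(0,T)\times\R^d$ and $\xi=\tilde\xi\circ\pi_i$ from Lemma \ref{local}(a). By (A), some regime $j\neq i$ has a field $V^j_l$ that does not annihilate $\xi$. Passing to an open subset of $D$, we may assume one of two alternatives. Either $\sum_{l\ge1}(V^j_l\xi)^2>0$ on $D$, or this sum vanishes on $D$ and $V^j_0\xi$ has no zero there.

While $\La=j$ and $Z\in D$, the process $\xi(Z_t)$ has a strictly positive rate of quadratic variation in the first case. In the second case it is $C^1$ with nonzero derivative. The occupation times formula, or a change of variables, gives:
\begin{equation}\label{occ}
\begin{gathered}
\text{a.s., $t\mapsto\xi(Z_t)$ maps Lebesgue measure on $\{t:\La_t=j,\,Z_t\in D\}$}\\
\text{to an absolutely continuous measure.}
\end{gathered}
\end{equation}

Put $C_{s,t}=\{\La_r=i,\ Z_r\in D\text{ for all }r\in[s,t]\}$. Choose $0<t_0<t_1<t_2<t_3<T$ with $\p(C_{t_0,t_3})>0$. Let
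\[
C'=\{\La=j\text{ on }[t_0,t_1],\ \La_{t_2}=i\},\qquad\rho'=\p(C',X_{t_2}\in\cdot).
\]
The measure $\rho'$ has a positive density. So there is a Borel set $K$ on which the law of $X_{t_2}$ is at most a constant times $\rho'$, and for which
\[
H_1=C_{t_0,t_3}\cap\{X_{t_2}\in K\}
\]
has positive probability.

\textbf{Step 2}. \emph{Bilinear costs.} Take $U=\{-1,1\}$ and $a=0$. Let the rate from $i$ to $j$ be $(1+u)\bar q(i,j)$ during $[t_0,t_1]$, and let all other rates equal $\bar q$. For a policy $v$ put $u_t=v(t,Y_t)$. With $\lambda=\bar q(i,j)(t_1-t_0)$, define
\[
\alpha=\frac{\cosh\lambda-\exp\big(-\bar q(i,j)\int_{t_0}^{t_1}u_t\d t\big)}{\sinh\lambda},
\qquad\beta=\frac1{t_3-t_2}\int_{t_2}^{t_3}u_t\d t .
\]
Both lie in $[-1,1]$, and each equals $\pm1$ when $u_t\equiv\pm1$ on its interval. We have $L_T=L_{t_1}$. This density equals $\cosh\lambda-\alpha\sinh\lambda$ on $C_{t_0,t_1}$ and equals $1$ on $C'$.

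Let $\Theta$ be bounded and $\F_{t_2}$-measurable, and let it vanish outside $C_{t_0,t_1}\cap\{\La_{t_2}=i,\,X_{t_2}\in K\}$. We claim that
\begin{equation}\label{bil}
v\mapsto\E\big[\Theta\one_{C_{t_2,t_3}}\alpha\beta\big]
\end{equation}
is the expected running cost for a bounded adapted $f$. The signed measure $\E[\Theta;X_{t_2}\in\cdot]$ has a bounded density $\varrho$ with respect to $\rho'$. By the Markov property at $t_2$,
\[
\E[\Theta\one_{C_{t_2,t_3}}\beta]=\E[\one_{C'}\varrho(X_{t_2})\one_{C_{t_2,t_3}}\beta]\quad\text{for every }v .
\]
Hence \eqref{bil} equals $\E[L_T\Theta'\beta]$, where
\[
\Theta'=\frac{(\cosh\lambda)\one_{C'}\varrho(X_{t_2})-\Theta}{\sinh\lambda}\,\one_{C_{t_2,t_3}} .
\]
The claim follows with $f(t,\omega,u)=u\one_{[t_2,t_3]}(t)\E[\Theta'|\F_t]/(t_3-t_2)$.

\textbf{Step 3}. \emph{The cost.} For $t_1<t<t_2$ define Borel functions by
\begin{align*}
p(t,x)\d x&=\p(C_{t_0,t},\ X_t\in\d x),\\
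p'(t,x)\d x&=\p(\La=j\text{ on }[t_1,t],\ X_t\in\d x),\\
\kappa(t,x)&=\p(C_{t,t_3},\ X_{t_2}\in K\mid X_t=x,\ \La_t=i).
\end{align*}
We may take $p'>0$ everywhere. Since $\int p\kappa\,\d x=\p(H_1)>0$, there is $\delta>0$ such that
\[
\Sigma=\{(t,x)\in D:\ t_1<t<t_2,\ p\ge\delta p',\ \kappa\ge\delta\}
\]
has positive Lebesgue measure.

Let $H_2$ be the event that $X_{t_2}\in K$ and that $\La$ has exactly two jumps in $[t_0,t_3]$, from $i$ to $j$ at time $\tau$ and back at time $\tau'$, with $t_1<\tau<\tau'<t_2$ and $Z\in D$ on $[t_0,\tau]\cup[\tau',t_3]$. On $H_2$ define the bounded weight
\[
\Xi=\frac{\e^{-(\tau'-\tau)}}{\bar q(i,j)\bar q(j,i)}\,
\Big(\one_\Sigma\frac{p'}{p}\Big)(Z_\tau)\,\Big(\frac{\one_\Sigma}{\kappa}\Big)(Z_{\tau'}).
\]
Put $\veps=\delta^2/(2T)$ and
\[
J=J_1+\veps J_2,\qquad J_1=\E[\one_{H_1}(1-\alpha\beta)],\qquad J_2=\E[\one_{H_2}\Xi\,\alpha\beta].
\]
The variable $\veps\Xi\one_{H_2}-\one_{H_1}$ has the form $\Theta\one_{C_{t_2,t_3}}$ of Step 2. So $J$ is the cost of a problem of the stated kind, with $g=\p(H_1)$.

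\textbf{Step 4}. \emph{Every policy has positive cost.} For $t_1<t<t_2$ put
\begin{align*}
\hat\alpha(t,x)&=\E[\alpha\mid C_{t_0,t},\ X_t=x],\\
\hat\beta(t,x)&=\E[\beta\mid C_{t,t_3},\ X_{t_2}\in K,\ X_t=x],
\end{align*}
choosing Borel versions with values in $[-1,1]$. Let $\chi_t=\one_\Sigma(Z_t)\one\{\La=j\text{ on }[t_1,t]\}$ and
\[
J_0=\E\int_0^T\chi_t\,(1-\hat\alpha\hat\beta)(Z_t)\,\d t=\int_\Sigma(1-\hat\alpha\hat\beta)\,p'\,\d t\,\d x .
\]
By the Markov property, $J_1=\int(1-\hat\alpha\hat\beta)p\kappa\,\d x$ for a.e.\ $t\in(t_1,t_2)$. Integrating in $t$ gives $J_1\ge\delta^2J_0/T=2\veps J_0$.

Let $P^j_{s,t}(x,\d x')$ be the probability, starting from $(x,j)$ at time $s$, of staying in regime $j$ and being in $\d x'$ at time $t$. Conditioning on the two jump times, we get
\begin{align}
J_2&=\iint_{s<t}\e^{-(t-s)}\int(\one_\Sigma\, p'\hat\alpha)(s,x)\int P^j_{s,t}(x,\d x')\,(\one_\Sigma\hat\beta)(t,x')\,\d x\,\d s\,\d t\notag\\
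&=\E\iint_{s<t}\e^{-(t-s)}\chi_s\hat\alpha(Z_s)\,\chi_t\hat\beta(Z_t)\,\d s\,\d t .\label{J2}
\end{align}
Numbers in $[-1,1]$ satisfy $|\hat\alpha-\hat\beta|\le1-\hat\alpha\hat\beta$. Replacing $\hat\alpha$ by $\hat\beta$ therefore changes \eqref{J2} by at most $J_0$. Consequently
\[
J\ge\veps\Big(J_0+\E\,\Q\big(\chi\hat\beta(Z)\big)\Big).
\]
Both terms are nonnegative. If $J_0=0$, then $|\hat\beta|=1$ a.e.\ on $\Sigma$. Since $\E\int\chi_t\d t=\int_\Sigma p'>0$, the second term is then positive by \eqref{Q}. So $J>0$ for every policy.

\textbf{Step 5}. \emph{The infimum is zero.} Take $v_n=\sq(n\tilde\xi)$. While $\La=i$ and $Z\in D$, the process $\xi(Z_t)$ is constant, and so is $u_t=\sq(n\xi(Z_t))$. Hence $J_1=0$, and $\hat\alpha=\hat\beta=\sq(n\xi)$ a.e.\ on $\Sigma$. By \eqref{J2},
\[
J(v_n)=\veps\,\E\,\Q\big(\chi\,\sq(n\xi(Z))\big).
\]
By \eqref{occ} and the Riemann--Lebesgue lemma, $\chi\,\sq(n\xi(Z))\to0$ weakly in $L^2[0,T]$ almost surely. Dominated convergence gives $J(v_n)\to0$. Together with Step 4, this shows that no optimal policy exists.
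\end{proof}

\end{document}
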